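\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dd}[1]{\,{\mathrm d}{#1}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}
\title[Irregular sampling with generalized sinc functions]{Irregular Sampling with Generalized Sinc Functions: The Critical Decay Exponent for Gaussian Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-bandlimited signals spanned by the shifts of a generalized sinc function can be reconstructed from uniform samples at the Nyquist rate. We ask whether they can be stably reconstructed from every sufficiently dense separated set of samples. Suppose that the heights of the underlying cascade filter are independent centered Gaussian variables with standard deviations comparable to $\exp(-\log^\beta (n+1))$. We prove that the answer is almost surely yes if $\beta>2$. If $1<\beta<2$, then almost surely there are nonzero signals vanishing on separated sets of arbitrarily large density. The case $\beta=2$ is left open. We also show that this failure is generic, in the sense of Baire, among the filters dominated by any prescribed positive summable sequence.
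\end{abstract}
\maketitle

\section{Introduction}

The following notation is used throughout. We write $\Z_+:=\{0,1,\dots\}$, $\sinc t:=(\sin t)/t$ and $\hat f(\xi)=\mathcal Ff(\xi):=(2\pi)^{-1/2}\int_\R f(t)\e^{-\im\xi t}\dd t$. The space $PW$ consists of the functions in $L^2(\R)$ with spectrum in $[-\frac12,\frac12]$, and $\mathcal B$ of the entire functions of exponential type at most $1$ that are bounded on $\R$. A holomorphic function is {\em real} if it is real on the real axis. For a pair $g=(g_0,g_1)$, $|g|$ is the Euclidean norm. The interval $aI$ has the same center as $I$ and length $a|I|$. The letters $c,C$ denote positive nonrandom constants, $C_\omega$ denotes an almost surely finite random constant, and $u\asymp v$ means $cv\le u\le Cv$.

A set $\Lambda\subset\R$ is {\em separated} if the distances between its points are bounded below by a positive number. Its lower density is
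$$
D^-(\Lambda):=\lim_{R\to\infty}\inf_{x\in\R}\frac{\#(\Lambda\cap[x,x+R])}{R}.
$$
It is a {\em sampling set} for a space $V$ of continuous functions in $L^2(\R)$ if $(\sum_{x\in\Lambda}|f(x)|^2)^{1/2}$ is equivalent to the $L^2$ norm on $V$.

Two theorems govern the sampling of signals with spectrum in $[-1,1]$. The Whittaker--Kotelnikov--Shannon theorem recovers such a signal from its values on $\pi\Z$. Beurling's theorem \cite{Beu,OU} shows that the lattice is inessential, since every separated set with $D^->1/\pi$ is a sampling set.

Chen, Micchelli and Wang \cite{CMW} extended the first theorem to non-bandlimited signals. For a nonzero real sequence $\bb\in l^1(\Z_+)$, let $F(z):=\sum b_nz^n$ and let $H$ be the {\em cascade filter}, equal to $b_n$ for $n\le|\xi|<n+1$. The {\em generalized sinc function} is
\begin{equation}\label{eq:sincF}
\sinc_F(t):=\sqrt{\frac\pi2}\,\mathcal F^{-1}H(t)=\sinc\Big(\frac t2\Big)\sum_{n\in\Z_+}b_n\cos\Big(n+\frac12\Big)t .
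\end{equation}
Its shifts by $\pi\Z$ are orthogonal, and we denote their closed span by $V_F$. Multiplying $\bb$ by a nonzero constant does not change $V_F$. When $F(1)=1$, every $f\in V_F$ satisfies $f=\sum_k f(k\pi)\sinc_F(\cdot-k\pi)$. Li, Chen, Qian and Wang \cite{LCQW} estimated the truncation and noise errors of this formula, and related the decay of $\bb$ to the Sobolev smoothness of the signals.

Our subject is the second theorem. Define
\begin{multline*}
D(\bb):=\inf\{D:\text{ every separated $\Lambda$ with $D^-(\Lambda)>D$}\\ \text{is a sampling set for $V_F$}\},
\end{multline*}
with $\inf\emptyset=\infty$. How fast must the spectrum decay for $D(\bb)$ to be finite?

Density theorems are known for several families of shift-invariant spaces. The generators include totally positive functions of Gaussian type \cite{GRS}, functions of hyperbolic secant type \cite{BB} and ratios of exponential polynomials \cite{UZ}. See also \cite{AG} for splines and \cite{DGLST} for recent work on general totally positive functions. These results rest on total positivity or on meromorphic continuation. We study generators for which neither tool is at hand, namely those given by
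\begin{equation}\label{eq:model}
b_n=\sigma_n\gamma_n,\qquad \sigma_n\asymp\exp\big(-\log^\beta(n+1)\big),\qquad \beta>1,
\end{equation}
where the $\gamma_n$ are independent standard real Gaussian variables. Our main result is that the critical exponent is $2$: almost surely,
$$
D(\bb)<\infty\ \text{ if }\beta>2,\qquad D(\bb)=\infty\ \text{ if }1<\beta<2 .
$$
We do not decide the case $\beta=2$, and our bound for $D(\bb)$ is random and not explicit.

Section \ref{sec:structure} reduces sampling in $V_F$ to counting zeros. In Section \ref{sec:fast} we derive the positive result from a zero estimate, which is proved in Sections \ref{sec:aux} and \ref{sec:zero}. Section \ref{sec:slow} treats $1<\beta<2$, as well as Gaussian filters with polynomial decay of integer order at least $2$. Section \ref{sec:generic} shows that no positive bound on the $|b_n|$ can by itself guarantee $D(\bb)<\infty$.

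\section{Structure of the signal space}\label{sec:structure}

The numbers $\lambda_n:=(-1)^n(n+\frac12)$, $n\in\Z_+$, run through $\frac12+2\Z$. Put
$$
\Xi(t):=\sum_{n\in\Z_+}b_n\e^{\im\lambda_nt}=E_0(t)+\im E_1(t),\qquad t\in\R .
$$
The real functions $E_0$ and $E_1$ are continuous and $4\pi$-periodic; $E_0$ is even and $E_1$ is odd. For a pair $g=(g_0,g_1)$ we write
$$
f_g:=g_0E_0+g_1E_1 .
$$

\begin{proposition}\label{prop:structure}
Let $\bb\in l^1(\Z_+)$ be real and nonzero.
\begin{enumerate}
\item The map $g\mapsto f_g$ is an isomorphism of $PW\times PW$ onto $V_F$.
\item Let $L$ be a positive even integer and let $g_0,g_1$ be polynomials in $\sin(t/L)$ of degree at most $L/4$, not both zero. If $f_g$ has at least $M$ zeros in $[0,2\pi L)$, then some nonzero $f\in V_F$ vanishes on a separated set of lower density $M/(2\pi L)$.
\item Suppose that for every nonzero real $g\in\mathcal B\times\mathcal B$ the function $f_g$ has at most $2DR+o(R)$ zeros in $[-R,R]$ as $R\to\infty$. Then $D(\bb)\le D$.
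\end{enumerate}
\end{proposition}

\begin{proof}
(1) We have $E_0(t-\pi)=E_1(t)$ and $E_0(t-2\pi)=-E_0(t)$. By \eqref{eq:sincF}, $\sum_kc_k\sinc_F(\cdot-k\pi)=f_g$, where
$$
g_j(t)=\sum_{k\in\Z}(-1)^kc_{2k+j}\sinc\frac{t-(2k+j)\pi}{2},\qquad j=0,1 .
$$
These are orthogonal expansions of two arbitrary elements of $PW$. Moreover $\|g\|_2^2=2\pi\|c\|_2^2$, and $\|f_g\|_2^2=\pi\|\bb\|_2^2\|c\|_2^2$ by \cite[Proposition 2.1]{LCQW}.

(2) The function $f_g$ has period $2\pi L$, and $\sinc(t/4)g(t)$ is a nonzero element of $PW\times PW$. Now apply (1).

(3) We use Beurling's method of weak limits and pass to $L^2$ as in \cite{OU}. Let $\Lambda$ be separated with $D^-(\Lambda)>D$. We claim that
\begin{equation}\label{eq:sup}
\sup_\R|g|\le C_\Lambda\sup_\Lambda|f_g|,\qquad g\in\mathcal B\times\mathcal B .
\end{equation}
It suffices to treat real $g$. If \eqref{eq:sup} fails, there are real $g^{(k)}$ with $\sup_\R|g^{(k)}|=1$ and $\sup_\Lambda|f_{g^{(k)}}|\to0$. Translate $g^{(k)}$ and $\Lambda$ by a multiple of $4\pi$ so that $|g^{(k)}|\ge\frac12$ somewhere in $[0,4\pi]$. Along a subsequence the functions converge locally uniformly to a nonzero real $g\in\mathcal B\times\mathcal B$, and the sets converge weakly to a separated set $\Lambda'$ with $D^-(\Lambda')\ge D^-(\Lambda)$. Then $f_g$ vanishes on $\Lambda'$, contrary to the hypothesis.

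For $g\in PW\times PW$, apply \eqref{eq:sup} to $g(t)\sinc((t-u)/2)$. This gives
$$
|g(u)|^2\le C_\Lambda^2\sum_{x\in\Lambda}|f_g(x)|^2\sinc^2\frac{x-u}{2}.
$$
Integration in $u$ yields the lower sampling bound. The upper bound follows from the Plancherel--P\'olya inequality and the boundedness of $\Xi$.
\end{proof}

\section{Sampling when the spectrum decays fast}\label{sec:fast}

\begin{theorem}\label{thm:fast}
Let $\bb$ be given by \eqref{eq:model} with $\beta>2$. Then almost surely $D(\bb)<\infty$.
\end{theorem}

To prove this we must count the zeros of $f_g$ for all $g$ at once, including those chosen with knowledge of $\bb$. Tail estimates for the zero count of a single smooth Gaussian process, covering spectra like \eqref{eq:model}, were given by Priya \cite{Pri}. Uniform bounds for the intersections of a random graph with algebraic curves were proved by Comte and Yomdin \cite{CY} for analytic functions, and by Rainer \cite{Rai} for certain quasianalytic functions. Those bounds are polynomial in the degree. We need only equations that are linear in the random functions, but the bound must be {\em linear} in the degree, or rather in its analogue $n$ below.

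Set $W(k):=(\log^+k)^\beta$ for $k\ge0$.

\begin{theorem}\label{thm:zero}
Let $\beta>2$, let $\Gamma$ be $\frac12+2\Z$ or $\frac32+2\Z$, and let
$$
\Xi(t)=E_0(t)+\im E_1(t)=\sum_{\lambda\in\Gamma}\sigma_\lambda\gamma_\lambda\e^{\im\lambda t},\qquad\sigma_\lambda\asymp\e^{-W(|\lambda|)},
$$
with independent standard real Gaussian $\gamma_\lambda$. There is a constant $A$ such that almost surely the following holds for all sufficiently large $n$. If $g_0,g_1$ are real and holomorphic in $|t|<50$ and
\begin{equation}\label{eq:hyp}
\sup_{|t|<50}|g_j|\le1,\qquad\max_{|t|=2}|g_j|\ge\e^{-n},\qquad j=0,1,
\end{equation}
then $f_g$ has at most $An$ zeros in $[0,1)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
We first weaken \eqref{eq:hyp} to $|g|\le1$ and $\max_{|t|=2}|g|\ge\e^{-n}$. If the maxima of $|g_0|$ and $|g_1|$ on $|t|=2$ are within a fixed large factor of each other, Theorem \ref{thm:zero} applies with $n+C$ in place of $n$. Otherwise replace $\Xi$ by $\e^{\im t}\Xi$ and $g$ by
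$$
(g_0\cos t-g_1\sin t,\ g_0\sin t+g_1\cos t).
$$
This leaves $f_g$ unchanged. Since $\sin t$ and $\cos t$ have no zeros on $|t|=2$, both new components have maximum at least $c\e^{-n}$ there. After division by a constant, Theorem \ref{thm:zero} applies again.

Next, $\Xi(-t)=\overline{\Xi(t)}$ and $\Xi(j\pi/2+t)=\e^{\im j\pi/4}\Xi_j(t)$, where $\Xi_j$ has the same law as $\Xi$ and depends only on the parity of $j$. Conjugation and unimodular factors amount to constant real orthogonal transformations of $g$. Hence almost surely the following holds for all $j\in\Z$ and $n\ge0$. If $g$ is real and holomorphic in $\mathbb D_j:=\{|t-j\pi/2|<50\}$, $|g|\le1$ there, and $\max_{|t-j\pi/2|=2}|g|\ge\e^{-n}$, then
\begin{equation}\label{eq:local}
\#\{t\in\R:|t-j\pi/2|<1,\ f_g(t)=0\}\le C_\omega(n+1).
\end{equation}

Let $g\in\mathcal B\times\mathcal B$ be real and nonzero. Let $\mu$ be the Riesz measure of the subharmonic function $\log|g|$, and put $n_j:=\mu(\mathbb D_j)$. There is a real holomorphic $\psi$ on $\mathbb D_j$ with
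$$
\log|\e^{-\psi(t)}g(t)|=\int_{\mathbb D_j}\log|t-\zeta|\dd{\mu(\zeta)} .
$$
The right side is at most $n_j\log100$ on $\mathbb D_j$, and its mean over $|t-j\pi/2|=2$ is nonnegative. So \eqref{eq:local} holds with $n=n_j\log 100$. Since $\log|g(\zeta)|\le|\zeta|+O(1)$, Jensen's formula gives $\mu(\{|\zeta|\le R\})\le\e R+O(1)$. The discs $\mathbb D_j$ have bounded overlap. Therefore $f_g$ has at most $C_\omega R+O(1)$ zeros in $[-R,R]$, with $C_\omega$ independent of $g$. Proposition \ref{prop:structure} (3) finishes the proof.
\end{proof}

\section{Auxiliary estimates}\label{sec:aux}

In this section and the next, $\beta>2$, $\Xi$ is as in Theorem \ref{thm:zero}, and $\zeta=x+\im y$. For small $y>0$ put
$$
\Phi(y):=\sup_{k\ge0}\,(W(k)-ky),\qquad m(y):=\log^{\beta-1}(1/y).
$$
The maximizing $k$ is unique, equals $-\Phi'(y)$ and satisfies $ky=\beta\log^{\beta-1}k$. Hence we can fix a small $y_*\in(0,\frac1{10})$, with $m(y_*)\ge10$, such that
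\begin{equation}\label{eq:Phi}
m(y)\le-y\Phi'(y)\le Cm(y),\qquad0<y\le4y_* .
\end{equation}

We start with a pseudoanalytic extension in the sense of Dyn'kin \cite{Dyn}. The exact power of $|y|$ will matter.

\begin{lemma}\label{lem:ext}
Almost surely $E_0$ and $E_1$ extend to locally Lipschitz functions on $\mathbb C$ that are holomorphic for $|y|>y_*$ and satisfy
$$
|\bar\partial E_j(\zeta)|\le C_\omega\log^C(1/|y|)\,|y|^{-3/2}\e^{-\Phi(|y|)}\quad\text{a.e. for }|y|\le y_* .
$$
\end{lemma}

\begin{proof}
Let $k_l:=\exp(l^{1/\beta})$, so that $W(k_l)=l$, and let $y_l:=1/(k_{l+1}-k_l)$. For large $l$,
$$
1+c/l\le y_{l-1}/y_l\le2,\qquad\log(1/y_l)\asymp l^{1/\beta},\qquad k_{l+1}y_{l-1}=o(l).
$$
Let $T_l$ be the part of the series of $E_j$ with $k_l<|\lambda|\le k_{l+1}$. Its values have standard deviation at most $C\e^{-l}y_l^{-1/2}$. By Bernstein's inequality, $\sup_\R|T_l|$ is at most twice the maximum over $Ck_{l+1}$ equally spaced points of a period. The Gaussian tail bound and the Borel--Cantelli lemma bound this maximum, and we obtain
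\begin{equation}\label{eq:block}
|T_l(\zeta)|\le\e^{k_{l+1}|y|}\sup_\R|T_l|\le C_\omega\,l\,y_l^{-1/2}\e^{-l+k_{l+1}|y|}.
\end{equation}

Let $\psi_l(y)$ be $1$ for $|y|\le y_l$, $0$ for $|y|\ge y_{l-1}$, and linear in between. Fix a large $l_0$. Extend the terms with $|\lambda|\le k_{l_0}$ holomorphically and add $\sum_{l\ge l_0}\psi_l(y)T_l(\zeta)$. By \eqref{eq:block} and Bernstein's inequality, the $l$-th term and its gradient are at most $C_\omega\e^{-l+o(l)}$, so the sum is Lipschitz.

For $y_l<|y|<y_{l-1}$ we have $|\bar\partial E_j|\le Cl\,|T_l|/y_l$ and $k_{l+1}|y|\le k_l|y|+2$. The sequence $i-k_i|y|$ is largest at $i=l$, so $\Phi(|y|)\le l+1-k_l|y|$. Now use \eqref{eq:block}.
\end{proof}

Let $\HH$ be the Hilbert space with norm $\|h\|_\HH^2:=\int_\R|\hat h(k)|^2\e^{2W(|k|)}\dd k$. For a function $v$ on a finite set $Y\subset\R$, let $\|v\|_Y$ be the least norm of an $h\in\HH$ that equals $v$ on $Y$. We need two estimates for the Cauchy kernels $c_\zeta(t):=1/(t-\zeta)$.

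\begin{lemma}\label{lem:near}
There is a constant $C_1$ with the following property. Let $0<|y|\le d\le y_*$ and $0\le a\le m(d)$, and suppose that $Y$ has at most $a$ points in $J:=(x-d/10,x+d/10)$. Then
$$
\|c_\zeta\|_Y\le(d/|y|)^a\exp\big(\Phi(d)+C_1m(d)\big).
$$
\end{lemma}

\begin{proof}
Write $m=m(d)$ and $\mu_j:=\max(m,j^2/m)$. Then $\mu_j\ge j$ and $\sum_{j\ge1}1/\mu_j\le3$. Convolve an indicator function with the uniform densities on centered intervals of lengths $cd/\mu_j$, $j\ge1$, as in \cite[Theorem 1.3.5]{Hor}. This gives a function $\phi$, supported in $J$ and equal to $1$ on $\frac12J$, with $|\phi^{(j)}|\le(C\mu_j/d)^j$.

Let $\Pi$ be the monic polynomial with zero set $Y\cap J$. The polynomial $P:=(1-\Pi/\Pi(\zeta))c_\zeta$ agrees with $c_\zeta$ on $Y\cap J$, and $|P|\le2d^{-1}(3d/|y|)^a$ on the circle $|t-x|=2d$. Hence $h:=(1-\phi)c_\zeta+\phi P$ agrees with $c_\zeta$ on $Y$. Cauchy's estimates and Leibniz's rule give
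$$
\|h^{(j)}\|_2\le\alpha\,(C_2\mu_j/d)^j,\qquad\alpha:=Cd^{-1/2}(3d/|y|)^a .
$$
Put $\varkappa:=\e C_2m/d$. The choice $j=\lfloor2^{i/2}m\rfloor$ shows that the $L^2$ norm of $\hat h$ on $|k|\ge2^i\varkappa$ is at most $\alpha\exp(1-2^{i/2}m)$. Also $W(2^{i+1}\varkappa)\le W(\varkappa)+C(i+1)^\beta m$. Summing over $i\ge0$, we get $\|h\|_\HH\le\alpha\exp(W(\varkappa)+Cm)$. Finally, $W(\varkappa)\le\Phi(d)+\varkappa d$, and $1/d\le\e^m$ since $\beta>2$.
\end{proof}

A {\em Whitney square} is a square $[i2^{-j},(i+1)2^{-j}]\times[2^{-j},2^{1-j}]$, with $i,j\in\Z$, or its reflection in the real axis. We write $\langle v\rangle_S$ for the mean of $v$ over such a square $S$.

\begin{lemma}\label{lem:far}
Let $U\ge2$, and let $v$ be integrable and supported on finitely many Whitney squares $S$ with sides in $[\e^{-U},y_*]$. Then
$$
\Big\|\iint v(\zeta)|y|^{-3/2}\e^{-\Phi(|y|)}c_\zeta\dd x\dd y\Big\|_\HH\le U^C\Big(\sum_S\langle|v|\rangle_S^2\Big)^{1/2}.
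$$
\end{lemma}

\begin{proof}
Let $\|h\|_\HH=1$ and $\Psi(\zeta):=\langle c_\zeta,h\rangle_\HH$, which is holomorphic off $\R$. The transform $\hat c_\zeta(k)$ is a constant multiple of $\e^{-\im k\zeta}$ on the half-line $ky<0$, and is zero elsewhere. Plancherel's theorem therefore gives $\int_\R|\Psi(x+\im y)|^2\dd x\le C\e^{2\Phi(|y|)}$.

By \eqref{eq:Phi}, $\Phi$ varies by at most $C$ on the disc of radius $|y|/U^\beta$ about a point of $S$. The mean value inequality on these discs yields
$$
\sum_S\sup_S\big(|y|\e^{-2\Phi}|\Psi|^2\big)\le CU^{2\beta}\iint_{\e^{-U}/2\le|y|\le4y_*}\e^{-2\Phi}|\Psi|^2\frac{\dd x\dd y}{|y|}\le CU^{2\beta+1}.
$$
The area of $S$ is comparable to $y^2$, so the lemma follows from the Cauchy--Schwarz inequality and duality.
\end{proof}

The last lemma is a Gaussian form of Vitushkin's covering argument; see \cite{YC}. We need the dependence on the dimension to be only exponential. We use Milnor's theorem \cite{Mil} that a subset of $\R^N$ defined by equations of degree at most $2$ has at most $3^N$ connected components.

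\begin{lemma}\label{lem:tube}
Let $\Sigma\subset\R^q$ be a linear image of a subset of $\R^{2q}$ defined by equations of degree at most $2$, and let $\dim\Sigma\le7q/8$. If $\boldsymbol v$ is a standard Gaussian vector in $\R^q$ and $0<\delta\le1$, then
$$
\mathrm P\big(\dist(\boldsymbol v,\Sigma)\le\delta\sqrt q\big)\le C^q\delta^{q/8}.
$$
\end{lemma}

\begin{proof}
Cut $\R^q$ into cubes of side $\delta$. A projection of $\Sigma$ onto more than $7q/8$ coordinates has measure zero. After a generic translation of the grid, every coordinate plane of the grid that meets $\Sigma$ therefore fixes at most $7q/8$ coordinates.

Call a closed face, of any dimension, {\em minimal} if it meets $\Sigma$ and none of its proper faces does. Every cube that meets $\Sigma$ has a minimal face. A minimal face spanning a plane $\Pi$ contains a whole component of $\Sigma\cap\Pi$ in its relative interior. By Milnor's theorem, each plane is spanned by at most $9^q$ minimal faces.

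The balls of radius $3\delta\sqrt q$ about the centers $z$ of the minimal faces cover the event in question. Each has Gaussian measure at most $(C\delta)^q\e^{-|z|^2/4}$. Summing over the sets of fixed coordinates and over their values, we find $\sum_z\e^{-|z|^2/4}\le2^q9^q(C/\delta)^{7q/8}$.
\end{proof}

\section{Proof of the zero estimate}\label{sec:zero}

We show that if $f_g$ has too many zeros, then a very small change of the $\gamma_\lambda$ makes $\Xi$ satisfy an overdetermined system of algebraic equations on one of a limited number of grids. Lemma \ref{lem:tube} says that this is improbable.

Put $K:=\exp(2C_1+4)$. We shall fix $\varepsilon$, the reciprocal of an integer that is large in terms of $K$, and then a large integer $A_1$. Throughout, $n$ is sufficiently large, independently of $g$.

\medskip\noindent{\em Step 1. The rational part of $g$.}
Assume \eqref{eq:hyp}. By Jensen's formula, each $g_j$ has at most $C_0n$ zeros in $|t|\le5$. By Cartan's minimum modulus theorem \cite[Lecture 11]{Lev}, $|g_j|\ge\e^{-Cn}$ on $|t|\le5$ outside discs whose radii sum to at most $\frac1{10}$. So both $g_0/g_1$ and $g_1/g_0$ are bounded by $\e^{Cn}$ on some circle $|t|=\varrho$ with $4\le\varrho\le5$.

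Inside this circle each quotient is the sum of its principal parts and a Cauchy integral. Approximate the integral by its Taylor polynomial of degree $C'n$, with $C'$ large. After enlarging $C_0$, each quotient takes the form
\begin{equation}\label{eq:split}
r+\eta,\qquad\deg r\le C_0n,\qquad|\eta|\le\e^{-n}\text{ on }|t|\le3,
\end{equation}
where $r$ is real and rational, and $\eta$ is holomorphic in $|t|<4$.

Let $M:=A_1n$, and suppose that $f_g$ has more than $M+2C_0n$ zeros in $[0,1)$. Choose a set $Z$ of $M$ such zeros at which $g_0g_1\ne0$.

\medskip\noindent{\em Step 2. Clusters and grids.}
A dyadic interval $I\subset[0,1)$ has {\em level} $j=j(I)$ if $|I|=2^{1-j}$. Call it {\em heavy} if $\#(Z\cap3I)\ge j^{\beta-1}$. The heavy intervals form a finite tree with root $[0,1)$. Their non-heavy children, which we call {\em stopped}, partition $[0,1)$ and have levels at most $M$.

Select a heavy interval $I_1$ of largest level, and delete all heavy $I$ for which $3I$ meets $3I_1$. This deletes at most $7$ intervals from each level up to $j(I_1)$. Repeat with the remaining intervals. The triples of the selected intervals are disjoint, so
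\begin{equation}\label{eq:tree}
\sum_{I\text{ heavy}}j(I)^{\beta-2}\le7\sum_{I\text{ selected}}j(I)^{\beta-1}\le7M .
\end{equation}
It follows that, for a small $c$, the stopped intervals with $\#(Z\cap I)<cj^{\beta-2}$ contain at most $M/4$ points of $Z$ in all. Those with $j\le\frac12\log_2M$ contain at most $\sqrt M(\log_2M)^{\beta-1}$ points. Discard both kinds.

Split the remaining stopped intervals according as $j\le U_1$ or $j>U_1$, where $U_1:=(\log M)^{1+2/(\beta-2)}$. Keep a class that contains at least $M/4$ points of $Z$. Put $U:=U_1$ for the first class and $U:=M$ for the second. Since $\beta>2$, in both cases
\begin{equation}\label{eq:class}
j\le U,\qquad\log M\le U\le M,\qquad j^{\beta-2}/\log U\to\infty,
\end{equation}
the last uniformly over the class as $n\to\infty$.

If $I,I'$ are stopped and $2I$ meets $2I'$, then $|I'|>|I|/16$. Otherwise the triple of the parent of $I'$ would lie in $3I$, and $I$ would be heavy. So each $2I$ meets a bounded number of the others. We can thus choose from our class a family $\mathcal I$, with the intervals $2I$ disjoint, that contains at least $cM$ points of $Z$.

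For $I\in\mathcal I$ put $\ell_I:=\varepsilon|I|$ and $a_I:=2\lfloor\varepsilon\#(Z\cap I)/2\rfloor$. Cut $I$ into $1/\varepsilon$ equal parts. One of them, say $[\xi_I,\xi_I+\ell_I)$, contains a set $Z_I\subset Z$ of $a_I$ points. Define the grids
$$
X_I:=\{\xi_I+2\ell_I+2i\ell_I/a_I:1\le i\le a_I/2\},\qquad X':=\bigcup_{I\in\mathcal I}X_I\subset(0,\tfrac54).
$$
We have $c\varepsilon j^{\beta-2}\le a_I\le\varepsilon j^{\beta-1}$, $\#X'\ge c\varepsilon M$ and $\#\mathcal I=o(M)$. Let $\delta:=U^{-p}$, where the constant $p$ is fixed in Step 4. By \eqref{eq:class},
\begin{equation}\label{eq:delta}
U\e^{-a_I}\le\delta\quad(I\in\mathcal I),\qquad\e^{-n}\le\delta .
\end{equation}

Remove the zeros of $g_0g_1$ from $X'$. For some $\iota\in\{0,1\}$ we have $|g_{1-\iota}|\le|g_\iota|$ at half or more of the remaining points. Keep those points, and drop at most one more from each $X_I$ so that an even number is left there. The resulting set $X$ has $N\ge c_1M$ points, where $c_1$ is independent of $A_1$ once $A_1$ is large.

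The pair $(X,\iota)$ belongs to a nonrandom list, depending on $n$, with at most $C^M$ members. Indeed, it is determined by a binary tree with at most $7M$ vertices, the family $\mathcal I$, one part of each $I\in\mathcal I$, integers $a_I$ with sum at most $M$, a subset of $X'$, and $\iota$.

Write $E:=E_\iota$ and $\widetilde E:=E_{1-\iota}$, extended by Lemma \ref{lem:ext}. Decompose $g_{1-\iota}/g_\iota=r+\eta$ as in \eqref{eq:split}. Then $|r|\le2$ on $X$, and
$$
G:=E+(r+\eta)\widetilde E\quad\text{vanishes on }Z .
$$
Put $Y:=X\cup(-X)$ and
$$
d(x):=\min\Big\{y_*,\ \min_{I\in\mathcal I}\big(|I|+\dist(|x|,I)\big)\Big\}.
$$
Let $a(x):=a_I$ if $|x|\in2I$ for some $I\in\mathcal I$, and $a(x):=0$ otherwise. We record three facts.
\begin{enumerate}
\item[(a)] If $x\in\frac32I$, then $d(x)\ge|I|/4$, because the intervals $2I$ are disjoint.
\item[(b)] If $|x|\in2I$, then $d(x)\le\frac32|I|$. Hence $a(x)\le m(d(x))/10$ for all $x$, if $\varepsilon$ is small.
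\item[(c)] At most $a(x)$ points of $Y$ lie within $d(x)/10$ of $x$. Indeed, if a point of $\pm X_I$ does, then $d(x)\le|I|+d(x)/10+3\ell_I$, which forces $|x|\in2I$.
\end{enumerate}
Finally let $\Omega:=\{|x|\le3,\ d(x)/K\le|y|\le y_*\}$. Since $d$ is $1$-Lipschitz, the number of Whitney squares meeting $\Omega$ is at most $CK\int_{-4}^4\dd x/d(x)\le\mathcal N:=CMU$. Their sides lie in $[\e^{-U},y_*]$.

\medskip\noindent{\em Step 3. Three rational multipliers.}
The first multiplier trades the zeros $Z_I$ for prescribed values on the grid. Given data $v$ on $X'$ with $|v|\le1$, let
$$
s_I(t):=P_I(t)\Big/\prod_{z\in Z_I}(t-z),\qquad\deg P_I<a_I/2,
$$
agree with $v$ on $X_I$. Put $\varrho:=|\zeta-\xi_I|$. The denominator is at most $(3\ell_I)^{a_I}$ on $X_I$. The moduli of the Lagrange polynomials of the equally spaced set $X_I$ sum to at most $(C\max(1,\varrho/\ell_I))^{a_I/2}$ at $\zeta$. Hence, with $C$ absolute,
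\begin{equation}\label{eq:sI}
|s_I(\zeta)|\le\begin{cases}(C\ell_I/\varrho)^{a_I/2},&\varrho\ge2\ell_I,\\ (C\ell_I/|y|)^{a_I},&\varrho<2\ell_I .\end{cases}
\end{equation}

If $\varepsilon$ is small and $\varrho\ge|I|/(4K)$, this gives $|s_I|\le\e^{-a_I}|I|^2/(|I|+\varrho)^2$. There are at most $U$ levels, so by \eqref{eq:delta} such terms sum to at most $C\delta$. For a given $\zeta$, at most one $I$ has $\varrho<|I|/(4K)$. For that $I$, fact (a) gives $|y|<d(x)/K$ and $\ell_I\le4\varepsilon d(x)$, and then \eqref{eq:sI} gives $|s_I|\le\delta(d(x)/|y|)^{a_I}$.

In particular, the map $v\mapsto(\sum_Is_I)|_{X'}$ differs from the identity by at most $C\delta$ in the supremum norm, so it is invertible with inverse of norm at most $2$. Thus any data on $X$ bounded by $5$ are the values of a rational function $s$, with at most simple poles, all in $Z$, such that
\begin{equation}\label{eq:s}
|s(\zeta)|\le\begin{cases}C\delta,&|y|\ge d(x)/K,\\ C\delta\,(d(x)/|y|)^{a(x)},&|y|<d(x)/K .\end{cases}
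\end{equation}

The second multiplier will restore the parity. Let
$$
B(t):=\prod_{z\in X}\frac{z-t}{z+t},\qquad\chi:=\frac1{1+B}.
$$
Then $\chi=1$ on $X$ and $\chi=0$ on $-X$. The function $\chi-\frac12$ is real and odd, has degree $N$, and has positive real part in the right half-plane. It vanishes at $0$ and, since $N$ is even, at $\infty$. Therefore
\begin{equation}\label{eq:chi}
\chi(t)=\frac12+\sum_{k=1}^{N/2}\frac{\alpha_kt}{t^2+\tau_k^2},\qquad\alpha_k,\tau_k>0,
\end{equation}
where the $\tau_k$ depend only on $X$.

For $t>0$ outside the convex hulls of the sets $X\cap X_I$ we have $B(t)\ge0$, since these sets have even size. Inside them $|B(t)|\le\frac15$. So $\chi\le2$ on $(0,\infty)$. If the center of a Whitney square has modulus $\varrho$, then the mean of $|\zeta/(\zeta^2+\tau^2)|$ over the square is at most $C\varrho/(\varrho^2+\tau^2)$. By \eqref{eq:chi}, $\langle|\chi|\rangle_S\le C$ for every Whitney square $S$.

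The third multiplier removes the poles of $r$. For $w\in\mathbb C$ with $1\le|w|\le2$, put
$$
\theta:=\frac1{1+wr},\qquad\vartheta:=(1+|r|)|\theta|\ge\frac12 .
$$
For $1\le q<2$, the mean over $w$ of $\vartheta(\zeta)^q$ is at most $C/(2-q)$, uniformly in $\zeta$. H\"older's inequality gives $\langle|\chi|\vartheta\rangle_S^q\le C\langle|\chi|\vartheta^q\rangle_S$. Take $q=1$ and $q=2-1/\log\mathcal N$, and recall that the $l^2$ norm is at most the $l^q$ norm. By Markov's inequality, on a set of $w$ of positive measure,
\begin{equation}\label{eq:theta}
\begin{gathered}
\iint_{|\zeta|\le3}|\chi|\vartheta\dd x\dd y\le C,\\
\Big(\sum_{S\cap\Omega\ne\emptyset}\langle|\chi|\vartheta\rangle_S^2\Big)^{1/2}\le C\sqrt{\mathcal N}\log\mathcal N\le CU^2\sqrt M .
\end{gathered}
\end{equation}
Fix such a $w$ for which the poles of $\theta$ are simple, nonreal and distinct from those of $\chi$. There are at most $C_0n$ of them. Then choose $s$ as in \eqref{eq:s} with $s=-1/\theta$ on $X$.

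\medskip\noindent{\em Step 4. A small perturbation.}
Let $\kappa$ be a fixed smooth function, equal to $1$ for $|\zeta|\le2$ and to $0$ for $|\zeta|\ge3$. Define
$$
\Theta:=\kappa\chi\,(s\theta G+\eta\widetilde E).
$$
Then $\Theta=-(E+r\widetilde E)$ on $X$ and $\Theta=0$ on $-X$. The function $\theta G$ is Lipschitz near $[-3,3]$ and vanishes on $Z$, so $\Theta$ is bounded near the poles of $s$. Its only other singularities are the simple poles of $\chi$ and $\theta$. The Cauchy--Pompeiu formula gives
\begin{equation}\label{eq:CP}
\Theta(t)=R(t)+\frac1\pi\iint c_\zeta(t)\,\bar\partial\Theta(\zeta)\dd x\dd y,\qquad t\in Y .
\end{equation}
Here $R$ is a linear combination of the kernels $c_z$, with $z$ a pole of $\chi$ or $\theta$, and $\bar\partial\Theta$ is the pointwise derivative. It is the sum of $\chi(s\theta G+\eta\widetilde E)\bar\partial\kappa$ and a term that is supported in $|\zeta|\le3$, $|y|\le y_*$ and bounded by
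\begin{equation}\label{eq:dbar}
C_\omega(|s|+\delta)\,|\chi|\vartheta\,\log^C(1/|y|)\,|y|^{-3/2}\e^{-\Phi(|y|)}.
\end{equation}
We estimate the norm $\|\cdot\|_Y$ of the integral in \eqref{eq:CP} in three parts.

On $2\le|\zeta|\le3$ we have $|s|\le C\delta$ and $\|c_\zeta\|_Y\le C$. The latter follows from the formula for $\hat c_\zeta$ if $|y|\ge y_*$, and from Lemma \ref{lem:near} with $d=y_*$, $a=0$ otherwise. By \eqref{eq:theta}, the term with $\bar\partial\kappa$ contributes at most $C_\omega\delta$.

Next let $|y|<d/K$, where $d=d(x)$, and write $a=a(x)$, $m=m(d)$. By \eqref{eq:Phi}, $\e^{\Phi(d)-\Phi(|y|)}\le(|y|/d)^m$. Using (b), (c), \eqref{eq:s} and Lemma \ref{lem:near}, we get
\begin{align*}
(|s|+\delta)|y|^{-2}\e^{-\Phi(|y|)}\|c_\zeta\|_Y&\le C\delta\,d^{-2}\e^{C_1m}(|y|/d)^{m-2a-2}\\
&\le C\delta\,\e^{(C_1+2)m}K^{-m/2}=C\delta .
\end{align*}
By \eqref{eq:theta} and \eqref{eq:dbar}, this region also contributes at most $C_\omega\delta$.

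What remains lies in $\Omega$. By Lemma \ref{lem:far}, \eqref{eq:s} and \eqref{eq:theta}, it contributes at most $C_\omega\delta U^{C_3}\sqrt M$, where $C_3$ depends only on $\beta$. Fix $p:=C_3+2$. For large $n$, the integral in \eqref{eq:CP} then agrees on $Y$ with some $h_0\in\HH$ of norm at most $\sqrt M/\log M$.

Now take the real part of $\Theta(t)+(-1)^\iota\Theta(-t)$ for $t\in X$. We obtain
\begin{equation}\label{eq:key}
E+h+r\widetilde E+R_1+R_2=0\quad\text{on }X .
\end{equation}
Here $h$ is real, has the parity of $E$, and $\|h\|_\HH\le2\sqrt M/\log M$. The function $R_1$ lies in the real span $\mathcal S_X$ of the $N/2$ functions $t^\iota/(t^2+\tau_k^2)$. The function $R_2$ is real and rational, of degree at most $4C_0n$, without real poles.

\medskip\noindent{\em Step 5. The probability estimate.}
Let $\Sigma\subset\R^{2N}$ be the set of vectors $(v_t,\tilde v_t)_{t\in X}$ for which the equations
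$$
Q(t)\big(v_t+R_1(t)\big)+P_1(t)\tilde v_t+P_2(t)=0,\qquad Q(t)u_t=1,\qquad t\in X,
$$
can be solved with real numbers $u_t$, a function $R_1\in\mathcal S_X$, and real polynomials $Q,P_1,P_2$ of degree at most $5C_0n$. This set depends only on $X$, $\iota$ and $n$. Fix $A_1$ so large that $3(5C_0n+1)\le c_1M/4\le N/4$. The equations have degree at most $2$ in at most $4N$ variables. They determine $v$ from $\tilde v,R_1,Q,P_1,P_2$, so $\dim\Sigma\le N+N/2+N/4$. By \eqref{eq:key}, $(E+h,\widetilde E)|_X\in\Sigma$.

We next realize $h$ as a change of the Gaussian variables. Fix a real even function $\phi$, supported in $(-\frac\pi2,\frac\pi2)$ and equal to $1$ on $[-\frac54,\frac54]$, with $|\hat\phi(k)|\le C\e^{-c\sqrt{|k|}}$. On $(-\frac\pi2,\frac\pi2)$ expand $\im^\iota\phi h=\sum_{\lambda\in\Gamma}h_\lambda\e^{\im\lambda t}$. The parity of $h$ makes every $h_\lambda$ real. Since $W(k+k')\le W(k)+W(k')+C$, we have
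$$
|h_\lambda|/\sigma_\lambda\le C\int_\R\e^{-c\sqrt{|\lambda-k|}}\,|\hat h(k)|\e^{W(|k|)}\dd k,
$$
and so $\sum(h_\lambda/\sigma_\lambda)^2\le C\|h\|_\HH^2$. On $X$, adding $h_\lambda/\sigma_\lambda$ to each $\gamma_\lambda$ adds $h$ to $E$ and leaves $\widetilde E$ unchanged.

Let $\mathcal T:l^2(\Gamma)\to\R^{2N}$ be the map $(\gamma_\lambda)\mapsto(E,\widetilde E)|_X$. It is onto, by the construction just given, because $\HH$ contains real functions of either parity with any real values on $X$. Put $\mathcal W:=(\mathcal T\mathcal T^*)^{-1/2}$. Then $\|\mathcal W\mathcal T\|=1$, and $\boldsymbol v:=\mathcal W\big((E,\widetilde E)|_X\big)$ is a standard Gaussian vector. We have shown that
\begin{equation}\label{eq:event}
\dist(\boldsymbol v,\mathcal W\Sigma)\le C\sqrt{2N}/\log M .
\end{equation}

This event no longer involves $g$. Apply Lemma \ref{lem:tube} with $q=2N$, and recall that $c_1M\le N\le M$. The probability that \eqref{eq:event} holds for some $(X,\iota)$ in the list of Step 2 is at most $C^M(\log M)^{-c_1M/4}$. This is summable over $n$. The Borel--Cantelli lemma proves Theorem \ref{thm:zero} with $A=A_1+2C_0$. \qed

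\section{Non-uniqueness when the spectrum decays slowly}\label{sec:slow}

Ulanovskii and Zlotnikov \cite{UZ,UZ2} constructed non-uniqueness sets of any prescribed high density, for generators that depend on that density. In the next theorem a single generator admits all densities. The idea is that a rational function of degree $O(n)$ can follow $E_1/E_0$ through about $n^{1/(\beta-1)}$ scales near the origin, and the error keeps changing sign along the way.

\begin{theorem}\label{thm:slow}
Let $b_n=\sigma_n\gamma_n$, with $\gamma_n$ as in \eqref{eq:model}. Assume that either
\begin{enumerate}
\item $\sigma_n\asymp\exp(-\log^\beta(n+1))$ with $1<\beta<2$, or
\item $\sigma_n\asymp(n+1)^{-s}$ with an integer $s\ge2$.
\end{enumerate}
Then almost surely, for every $D$, some nonzero $f\in V_F$ vanishes on a separated set of lower density greater than $D$. In particular $D(\bb)=\infty$.
\end{theorem}

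\begin{proof}
Almost surely $E_0(0)\ne0$. Near the origin write
$$
\rho:=\frac{E_1}{E_0}=\frac{E_1}{E_0(0)}+E_1V,\qquad V:=\frac1{E_0}-\frac1{E_0(0)} .
$$
Let $\mathcal R_l\varphi$ be $\varphi$ minus its Taylor polynomial of degree $2l-1$ at $0$. Taylor's formula gives, for $l\ge1$ and $x>0$,
\begin{gather*}
(-1)^l(2l-1)!\,(\mathcal R_l\sin)(x)=x^{2l-1}\psi_l(x),\\
\psi_l(x):=(2l-1)\int_0^1(1-v)^{2l-2}(1-\cos xv)\dd v .
\end{gather*}
Restricting the integral to $v\le1/(2l)$ for the lower bound, we see that
\begin{equation}\label{eq:psi}
c\,l^{-2}\min(1,x^2)\le\psi_l(x)\le2\min(1,x^2).
\end{equation}

\medskip\noindent{\em Case} (1).
Let $w(s):=\sup_{u\ge0}(su-u^\beta)$, a constant multiple of $s^{\beta/(\beta-1)}$. Let $n$ be large and $T:=n^{1/(\beta-1)}$. Since $\beta<2$, $T/n$ is a positive power of $n$. For $s\asymp n$ we have $w'(s)\asymp T$ and $w''(s)\asymp T/n$. For $n\le l\le2n$ set
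$$
s_l:=2l+\tfrac12,\qquad u_l:=w'(s_l),\qquad c_l:=\e^{-w(s_l)} .
$$
Let $Q(t):=\sum_l(-1)^l(2l-1)!\,c_lt^{4n-2l}$, and let $P$ be the Taylor polynomial of $Q\rho$ of degree $4n-1$. Then
\begin{equation}\label{eq:Lop}
Q\rho-P=t^{4n-1}\mathcal L\rho,\qquad\mathcal L\varphi(t):=\sum_l(-1)^l(2l-1)!\,c_lt^{1-2l}\mathcal R_l\varphi(t).
\end{equation}

We first study the Gaussian process $\mathcal LE_1$. Put $\Delta_l(v):=v^\beta-s_lv+w(s_l)\ge0$ and $\Delta:=\min_l\Delta_l$. Let $t=\e^{-u}$. By \eqref{eq:psi}, the term of $\mathcal LE_1(t)$ that comes from the frequency $|\lambda|=\e^v>1$ has standard deviation
\begin{equation}\label{eq:sd}
\e^{-3v/2-\Delta(v)}\min(1,\e^{2(v-u)}),
\end{equation}
up to a factor between $n^{-C}$ and $n^C$. The frequency $\frac12$ obeys the upper bound with $v=0$.

Fix a small $c_0>0$. On the window $|v-u_l|\le2c_0T/n$ we have $\Delta=\Delta_l$, because
$$
\Delta_{l'}(v)-\Delta_l(v)=\int_{s_l}^{s_{l'}}(w'(s)-v)\dd s\ge0 .
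$$
There also $|\Delta_l'|\le\frac12$, since $\Delta_l(u_l)=\Delta_l'(u_l)=0$ and $\Delta_l''\asymp n/T$. Suppose that $|u-u_l|\le c_0T/n$. Then $\Delta(u)\le c_0T/(2n)$. Using $\Delta\ge0$ outside the window, we get
$$
\Delta(v)\ge\Delta(u)-|v-u|/2\qquad\text{for all }v\ge0 .
$$
Put $\varsigma:=t\e^{-\Delta(u)}$. By \eqref{eq:sd}, the frequencies in $[\e^v,\e^{v+1})$ contribute a variance of at most $n^C\varsigma^2\e^{-|v-u|}$. For $v=u$ they contribute at least $n^{-C}\varsigma^2$.

Let $B:=\log^2n$. In the intervals $|u-u_l|\le c_0T/n$ choose a total of $M\asymp T/B$ values of $u$, at mutual distances at least $2B$. Call the corresponding points $t=\e^{-u}$ {\em test points}. At each test point split $\mathcal LE_1(t)=G_t+G_t'$, where $G_t$ collects the frequencies with $|v-u|<B$. The $G_t$ are independent, with standard deviations at least $n^{-C}\varsigma$. The $G_t'$ have standard deviations at most $n^C\e^{-B/2}\varsigma$. Outside an event of probability $n^C\e^{-B/4}$, therefore,
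$$
|G_t|\ge2\e^{-B/4}\varsigma,\qquad|G_t'|\le\e^{-B/4}\varsigma
$$
at all test points. Outside an event of probability $C\e^{-cM}$, the sequence of the $G_t$ changes sign at least $M/3$ times. By the Borel--Cantelli lemma, almost surely both statements hold for all large $n$.

We now bound $\mathcal L(E_1V)$. The sequence $\mathsf M_i:=\exp w(i+\frac54)$ is logarithmically convex. Since $\sum_\nu|\gamma_\nu|(\nu+1)^{-5/4}<\infty$ almost surely, $|E_j^{(i)}|\le C_\omega\mathsf M_i$. Fa\`a di Bruno's formula gives $|V^{(i)}|\le(C_\omega i)^{Ci}\mathsf M_i$ for $i\ge1$ on a fixed neighborhood of $0$. Both $E_1$ and $V$ vanish at $0$, so the $i$-th derivatives of $E_1/t$ and $V/t$ obey these bounds with $i+1$ in place of $i$. Apply Taylor's formula and Leibniz's rule to $(E_1/t)(V/t)$. For large $n$ this gives
$$
|\mathcal R_l(E_1V)(t)|\le n^{Cn}\mathsf M_{2l-1}t^{2l}.
$$
Since $c_l\mathsf M_{2l-1}=\exp(w(s_l-\frac14)-w(s_l))\le\e^{-cT}$, we obtain $|\mathcal L(E_1V)(t)|\le t\,n^{Cn}\e^{-cT}$. This is $o(\e^{-B/4}\varsigma)$, because $n\log n=o(T)$ and $\Delta(u)\le T/n$.

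By \eqref{eq:Lop}, the function $QE_1-PE_0$ changes sign at least $M/3$ times along the test points. These points lie in $[\e^{-CT},\e^{-cT}]$, and the modulus of the function there is at least $\e^{-CnT}$. The coefficients of $P$ and $Q$ are at most $\e^{CnT}$.

Let $A_2$ be a large integer and $L:=4A_2n$. Replace $P(L\arcsin\tau)$ and $Q(L\arcsin\tau)$ by their Taylor polynomials of degree $A_2n$ in $\tau$, and substitute $\tau=\sin(t/L)$. By Cauchy's estimate on $|\tau|=\frac12$, for large $n$ the error at the test points is at most $\e^{CnT-cA_2nT}$, with $c,C$ independent of $A_2$. So the sign changes survive if $A_2$ is large. Proposition \ref{prop:structure} (2) gives a nonzero signal that vanishes on a separated set of density at least $cT/(n\log^2n)$. This tends to infinity with $n$.

\medskip\noindent{\em Case} (2).
Let $l:=\lfloor s/2\rfloor$. The Taylor polynomials of degree $2l-1$ of the terms of $E_1$ sum almost surely to a polynomial $P_0$, since the variances of their coefficients are summable. Let $t=\e^{-u}$. By \eqref{eq:psi}, the frequencies in $[\e^v,\e^{v+1})$ contribute to $(E_1-P_0)(t)$ a variance of at most $Ct^{2s-1}\e^{-|v-u|}$. For $v=u$ they contribute at least $ct^{2s-1}$.

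Split as before at $u=i^2$, with $B=i$, for $i=1,2,\dots$. Almost surely $E_1-P_0$ changes sign infinitely often along these points, and its modulus is eventually at least $\e^{-i/4}t^{s-1/2}$. The functions $E_1$ and $V$ belong to the H\"older class $C^{s-9/8}$ near $0$ and vanish at $0$. Hence $E_1V$ differs from a polynomial by $O(t^{s-1/4})$, which is negligible in comparison.

Thus, for some polynomial $P$, the function $\rho-P$ changes sign infinitely often near $0$, and continues to do so when $P$ is changed by $O(t^s)$. We may therefore replace $P$ by a polynomial of degree at most $s$ in $\sin(t/(4s))$. Proposition \ref{prop:structure} (2) now applies with $L=4s$ and every $M$.
\end{proof}

\section{Non-uniqueness for generic filters}\label{sec:generic}

Theorem \ref{thm:fast} cannot be explained by smoothness alone, however much of it is assumed.

\begin{theorem}\label{thm:generic}
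Let $(\sigma_n)$ be positive and summable, and give the set $\mathcal K$ of real sequences with $|b_n|\le\sigma_n$ for all $n$ the $l^1$ metric. There is a dense $G_\delta$ subset of $\mathcal K$ on which $V_F$ contains nonzero functions vanishing on separated sets of arbitrarily large lower density. On this subset $D(\bb)=\infty$.
\end{theorem}

\begin{proof}
Let $\mathcal U_D\subset l^1(\Z_+)$ be the set of $\bb$ for which some $f_g$, with real $g$ and $L$ as in Proposition \ref{prop:structure} (2), has more than $2\pi LD$ sign changes in $[0,2\pi L)$. This set is open. By Baire's theorem it suffices to prove that $\mathcal U_D\cap\mathcal K$ is dense in $\mathcal K$.

Let $\bb\in\mathcal K$ be nonzero with $b_\nu=0$ for $\nu\ge n$. Such sequences are dense. Let $L$ be a multiple of $4$. On $|\tau|=1/(2n)$ we have $|E_j(L\arcsin\tau)|\le\|\bb\|_1\e^L$. Take the Taylor polynomial of this function of degree $L/4$, substitute $\tau=\sin(t/L)$, and call the result $p_j(t)$. By Cauchy's estimate,
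$$
|p_j(t)-E_j(t)|\le2\|\bb\|_1\e^{-L},\qquad0\le t\le\e^{-8}L/(2n).
$$

Now change $b_\nu$ from $0$ to a small $\epsilon\in(0,\sigma_\nu]$, where $\nu>n$. For the new sequence and $g=(-p_1,p_0)$, we have on the same interval
$$
f_g(t)=\epsilon\operatorname{Im}\big(\overline{\Xi(t)}\e^{\im\lambda_\nu t}\big)+O(\e^{-L}),
$$
where $\Xi$ belongs to the original sequence. The main term is a nonzero real trigonometric polynomial of period $\pi$ with no frequencies in $(n-\nu,\nu-n)$. By the Sturm--Hurwitz theorem it changes sign at least $\nu-n$ times per period. For large $L$, $f_g$ therefore has at least $c(\nu-n)L/n$ sign changes. The new sequence lies in $\mathcal U_D$ as soon as $\nu$ is large.
\end{proof}

The sets $\mathcal U_D$ are nonempty and open, and the law of \eqref{eq:model} has full support in $l^1(\Z_+)$. So $D(\bb)$ exceeds any given number with positive probability, and the bound in Theorem \ref{thm:fast} cannot be made nonrandom.

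As an illustration, compare the filters
$$
b_n=\gamma_n\exp\big(-\log^3(n+1)\big)\quad\text{and}\quad b_n=\gamma_n\exp\big(-\log^{3/2}(n+1)\big).
$$
Almost surely both spaces admit the uniform sampling formula, and both consist of signals of infinite Sobolev smoothness by \cite[Section 5]{LCQW}. In the first, every sufficiently dense separated set is a sampling set. In the second, no density guarantees even uniqueness. By Theorem \ref{thm:slow} (2), the same failure occurs almost surely for $b_n=\gamma_n(n+1)^{-3}$, the random version of the polynomially decaying example in \cite{LCQW}.

\begin{thebibliography}{99}
\bibitem{AG} A. Aldroubi and K. Gr\"ochenig, Beurling--Landau-type theorems for non-uniform sampling in shift invariant spline spaces, {\em J. Fourier Anal. Appl.} 6 (2000), 93--103.
\bibitem{BB} A. Baranov and Y. Belov, Irregular sampling for hyperbolic secant type functions, {\em Adv. Math.} 458 (2024), 109981.
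\bibitem{Beu} A. Beurling, {\em The Collected Works of Arne Beurling}, Vol. 2, Birkh\"auser, 1989.
\bibitem{CMW} Q. Chen, C. A. Micchelli and Y. Wang, Functions with spline spectra and their applications, {\em Int. J. Wavelets Multiresolut. Inf. Process.} 8 (2010), 197--223.
\bibitem{CY} G. Comte and Y. Yomdin, Zeroes and rational points of analytic functions, arXiv:1608.02455.
\bibitem{DGLST} J. de Dios Pont, K. Gr\"ochenig, L. Liehr, I. Shafkulovska and M. A. Taylor, Gabor frames of totally positive functions: a complete characterization, arXiv:2608.04992.
\bibitem{Dyn} E. M. Dyn'kin, The pseudoanalytic extension, {\em J. Anal. Math.} 60 (1993), 45--70.
\bibitem{GRS} K. Gr\"ochenig, J. L. Romero and J. St\"ockler, Sampling theorems for shift-invariant spaces, Gabor frames, and totally positive functions, {\em Invent. Math.} 211 (2018), 1119--1148.
\bibitem{Hor} L. H\"ormander, {\em The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
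\bibitem{Lev} B. Ya. Levin, {\em Lectures on Entire Functions}, Amer. Math. Soc., 1996.
\bibitem{LCQW} Y. Li, Q. Chen, T. Qian and Y. Wang, Sampling error analysis and some properties of non-bandlimited signals that are reconstructed by generalized sinc functions, arXiv preprint, September 2012.
\bibitem{Mil} J. Milnor, On the Betti numbers of real varieties, {\em Proc. Amer. Math. Soc.} 15 (1964), 275--280.
\bibitem{OU} A. Olevskii and A. Ulanovskii, {\em Functions with Disconnected Spectrum}, Amer. Math. Soc., 2016.
\bibitem{Pri} L. Priya, Overcrowding estimates for zero count and nodal length of stationary Gaussian processes, arXiv:2012.10857.
\bibitem{Rai} A. Rainer, B\'ezout bounds and rational points on quasianalytic graphs, arXiv:2610.21725.
\bibitem{UZ} A. Ulanovskii and I. Zlotnikov, Sampling in quasi shift-invariant spaces and Gabor frames generated by ratios of exponential polynomials, {\em Math. Ann.} 391 (2025), 3429--3456.
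\bibitem{UZ2} A. Ulanovskii and I. Zlotnikov, Periodic non-uniqueness sets for shift-invariant spaces and parity-based obstructions to the frame property for Gabor systems, arXiv:2606.31450.
\bibitem{YC} Y. Yomdin and G. Comte, {\em Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}
\end{document}
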